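# The Communication Cost of Superlight Clients: A Linear Bound for Generic Clients and a Round Tradeoff for Proof of Stake

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a client must download to learn whether a transaction is in a ledger of $T$ blocks, when it knows only the genesis block and one of its two relays is malicious. Relays hold no validator secrets and are silent until asked. The adversary may run in any polynomial time.

First, assuming hardness of discrete logarithms and non-interactive zero-knowledge arguments of knowledge, we construct a secure blockchain, with trusted setup, on which a client must download $\Omega(T)$ bits. This holds for $T$ a power of two and any number of rounds, unless the client waits for the chain to double in length. Hence no superlight client in this model works for every consensus protocol.

Second, we consider proof of stake with fluctuating participation. At least $h$ units of stake are honest and online, and up to $\rho$ units per block can be reassigned without their holders' consent. Let $K=\min\{T,1+\rho T/h\}$. If the adversary may hold $h$ units, then for every consensus protocol an $r$-round client needs $\Omega(K^{1/r}/r^2)$ bits. We match this up to factors polynomial in $r$ and the security parameter. The construction adds votes to a consistent and live consensus protocol, and uses key erasure and a SNARK in the random oracle model. For $\rho=0$ it gives a non-interactive superlight client.

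## 1 Introduction

Most users of a blockchain do not run its consensus protocol. They read the ledger through full nodes, called relays, which they have little reason to trust.

Suppose Carol sells a ticket and switches on a phone that has been off for a year. She asks two relays whether the payment is in the ledger. One says yes and the other says no. She could settle the matter by downloading both chains. A *superlight client* should settle it with a download that barely depends on their length.

Lu, Tang and Wang [1] asked for a superlight client that is *generic*, meaning that it works whatever the consensus protocol is. They built one from deposits and rational relays. Two observations led them away from cryptography. A generic cryptographic client looked out of reach, and no satisfactory client was known for proof of stake (PoS). We study whether these two obstacles are inherent.

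### 1.1 Limits of existing approaches

**Clients for particular protocols.** Proof of work has superlight clients [2,3,4]. For PoS, Agrawal, Neu, Tas and Zindros [5] obtain logarithmic communication in logarithmically many rounds. Their client needs a majority of every committee to sign a handover to the next one.

**Fluctuating participation.** If most stakeholders may be asleep [6], there may be no such majority. Ouroboros Genesis [7] instead compares the participation in two chains just after they fork. Nieto, Neu and Ren [8] determine when bootstrapping is possible with both sleep and reconfiguration. In both works the joining node reads data for the whole period it missed.

**Succinct proofs.** A SNARK shows that a chain is valid, but both of Carol's chains may be valid. She must still choose between them, and the honest relay has never seen the other chain. Coda [9] addresses this by giving each chain a short summary of its past participation. To our knowledge, no lower bound on such summaries, or on interactive substitutes for them, was known.

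### 1.2 Our results

All results concern a client that knows the genesis block, has one honest relay, and must answer even when its relays disagree. Relays hold no validator secrets and send nothing before the client arrives. The adversary may run in any polynomial time. Section 4 gives the model.

**Contributions.**

- *There is no generic superlight client (Theorem 1).* Under standard cryptographic assumptions we build a blockchain with a trusted setup and three validators, at most one of them corrupt. Full nodes can join it securely at any time. Yet at every length $T$ that is a power of two, a client that answers before the chain doubles must download $\Omega(T)$ bits. This holds for any number of rounds, even if the client writes to the chain and the relays use SNARKs.

- *A lower bound for every PoS protocol (Theorem 2).* Divide the stake into $n$ seats. Suppose at least $h$ are honest and online, and any $\rho$ seats per block can be reassigned to online parties without consent. Define the *turnover*
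$$K=\min\{T,\;1+\rho T/h\}.$$
If the adversary may hold $h$ seats, an $r$-round client needs $\Omega(K^{1/r}/r^2)$ bits. The bound holds however large the constant ratio of online honest stake to corrupt stake is.

- *A matching client (Theorem 3).* We add votes to any consistent and live consensus protocol. Using key erasure and a SNARK in the random oracle model, we obtain an $r$-round client with cost $rK^{1/r}\,\mathrm{poly}(\lambda)$, where $\lambda$ is the security parameter. It works for any constant honest-majority ratio above one, and tolerates corruption of former stakeholders. If stake moves only with consent, each relay sends one SNARK and $O(\log n\log T)$ further bits.

**The idea in a nutshell.** Each relay knows one history, and all information passing between them goes through the client. A light client is therefore a two-party communication protocol for deciding which history is real. We reduce set disjointness to this task for Theorem 1, and integer comparison for Theorem 2.

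**Challenges and techniques.** For Theorem 1, two chains must be hard to compare with little communication, yet a full node must compare them correctly even when the adversary chooses one. We attach to each chain a commitment to a bit saying whether it is genuine. The quotient of two such commitments can be opened using the two nonces at one secret height. A full node tries every height, whereas a light client faces a disjointness problem.

For Theorem 2, we cannot choose the protocol. We encode a string in the pattern of high and low participation. An adversary inside the execution for a larger string can simulate the execution for any smaller one.

For Theorem 3, the client must compare two chains near their fork without locating it exactly. We tie keys to the history they have signed, so a false branch gains voters only through reassignment. Over a short period, its participation never reaches that of the true chain at the fork. It then suffices to compare rounded suffix maxima of participation, which have short descriptions.

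## 2 Warm-up: a light client as a two-party protocol

Give Alice one execution of a blockchain, together with a relay that observes it. Give Bob a second execution and a second relay. Suppose an adversary inside Alice's execution can simulate Bob's. A client connected to both relays is then facing a legitimate attack, so it must side with Alice. If the simulation goes the other way, it must side with Bob. Its output therefore tells them which execution can simulate the other.

**Lemma 1.** *Suppose a client reads at most $c$ bits in $r$ rounds, with both relays replying in each round. Suppose Alice and Bob share the client's input and coins, and each can compute one relay's replies from the client's messages. Then there is a protocol with $r$ alternating messages, of total length at most $c$, whose last recipient learns the client's output.*

*Proof.* Alice sends her relay's first reply. Inductively, the recipient of message $j$ can compute both replies of every round up to $j$. If $j<r$, that party computes the client's next messages and its own relay's next reply. It then sends its relay's replies of rounds $j$ and $j+1$. No reply is sent twice, and the recipient of message $r$ has the client's whole view. ∎

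The lemma places no restriction on how replies are computed. This is why our lower bounds cover every proof system.

## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$. The numbers of blocks, parties and seats are polynomially bounded in $\lambda$. Lower bounds are asserted for all sufficiently large $\lambda$.

**Communication complexity.** We use two results on public-coin protocols with error at most $1/3$ and computationally unbounded players.

**Fact 1** ([10,11]). *Let the players hold $A_1,A_2\subseteq[T]$ with $|A_1\cap A_2|\le1$. Deciding whether the sets intersect takes $\Omega(T)$ bits, for any number of messages.*

**Fact 2** ([12, Result 3]). *Deciding whether $x>y$ for $k$-bit integers, with $r$ alternating messages and the last recipient giving the answer, takes $\Omega(k^{1/r}/r^2)$ bits.*

**Cryptographic tools.** We use signatures, commitments, collision-resistant hashing with $O(\lambda)$-bit output, and Merkle trees.

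A *NIZK* is a non-interactive argument for NP with a common reference string. It is adaptively zero-knowledge for many statements, and witnesses can be extracted using a trapdoor for the reference string.

A *SNARK* is a non-interactive argument for NP in the random oracle model whose proof length is a fixed polynomial in $\lambda$. We require adaptive straight-line extraction: an efficient algorithm recovers a witness from an accepted proof and the list of oracle queries, except with negligible probability. Micali's construction has this property [13,14,15]. The statements we prove do not involve the oracle.

## 4 Problem Formulation

### 4.1 System and adversary model

Time is divided into *epochs*, and the ledger gains one block per epoch. The network is synchronous. A setup produces the genesis block and the parties' private states. Parties can broadcast and use private channels. The *public history* is the list of all broadcast messages with their times.

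**The relays** $\mathcal R_1,\mathcal R_2$ receive the public history as it unfolds and read the ledger from it. They hold no validator secrets and send nothing before the client's session.

**The client** starts with the genesis block. Its session begins after epoch $T$ and has $r$ rounds. In each round it sends a message to each relay and, after a prescribed delay, reads one reply from each. Replies are nonempty and self-delimiting. During the session, the client and relays may broadcast ordinary transactions, meaning ones that do not move stake. The client receives nothing except the replies.

A light-client protocol may have its own setup, run on the genesis block, and may use a random oracle. Its algorithms run in polynomial time.

**The adversary** is a non-uniform polynomial-time algorithm. It supplies the inputs to the ledger, corrupts at most one relay, and corrupts other parties as the blockchain's trust assumption allows. Its speed is otherwise unrestricted, so proofs of work and delay functions give no guarantee here.

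### 4.2 Stake and participation

This subsection is used only for Theorems 2 and 3. The ledger assigns each of $n$ seats to a party, and seats move in two ways.

- A *sale* needs the holder's consent and takes effect at once. Honest sellers and buyers must be awake.
- A *reassignment* needs no consent and takes effect at the end of the epoch. A block may contain at most $\rho$ of them, where $\rho\ge0$ is an integer.

Reassignment models committee elections and the removal of inactive validators. The case $\rho=n$ allows arbitrary reconfiguration, as in [8].

The adversary decides which honest parties are awake in each epoch. A party that wakes up receives the messages it missed. Corruption is permanent and reveals the party's current state.

A party is *faulty in epoch $e$* if it is corrupted without first having completed, awake, some epoch $e'\ge e$. Thus a sleeper who is corrupted counts as faulty from the time it fell asleep. This convention follows [8], since a sleeper cannot erase keys.

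Let $F_e$ be the set of seats held at some moment of epoch $e$ by a party faulty in $e$. Let $H_e$ be the set of remaining seats whose holders are awake in $e$. Fix a constant $\varphi>1$ and an integer $h\ge1$. The trust assumption is that, except with negligible probability,
$$|H_e|\ \ge\ \max\{h,\ \varphi|F_e|\}\qquad\text{for every epoch } e. \tag{1}$$
Put $h'=\lceil\varphi h\rceil$. Under (1), the adversary can hold $h$ seats exactly when $n\ge h+h'$. Hidden constants may depend on $\varphi$.

### 4.3 Security goal

A light-client protocol is *sound* if, against every adversary that respects the trust assumption, it answers "is $\mathsf{tx}$ in the first $T$ blocks?" correctly with probability at least $3/4$ for large $\lambda$.

Its *cost* is the maximum number of bits the client reads in a session. It is *superlight* if its cost is bounded by one fixed polynomial in $\lambda$ and $\log T$, for all polynomial $T$.

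Our lower bounds need only this weak soundness. Our construction has negligible error and handles every polynomial-time predicate of the first $T$ blocks.

## 5 A blockchain without superlight clients

### 5.1 The construction

The blockchain $\Sigma$ has three validators. They are always awake, and at most one is corrupt.

**Setup.** Choose a group $\mathbb G$ of odd prime order $q$ and independent random generators $g,\gamma$. For $0\le m\le\lambda$, choose $s_m\in\mathbb Z_q$ and $i_m\in[2^m]$ uniformly. The genesis block contains:

- $\mathbb G,g,\gamma$, a hash key and a NIZK reference string;
- the validators' verification keys;
- a commitment $\mathsf{com}$ to the list $(s_m,i_m)_m$.

Each validator receives its signing key and the opening of $\mathsf{com}$.

**Blocks.** A header contains the previous header's hash, a nonce $p_t\in\mathbb Z_q$, and the Merkle root of the transactions. Let $D_t$ be the Merkle root of the first $t$ headers.

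In epoch $t$, a rotating leader forms a block from the pending transactions and a uniform nonce. It distributes the block by Byzantine broadcast [16] over the private channels. If the result is malformed, the validators use an empty default block.

Each validator then signs $(t,D_t)$ and sends the signature privately to the other two. Signatures from two validators form a *quorum certificate* for $(t,D_t)$.

**Seals.** Let $m=\lfloor\log_2t\rfloor$. A *seal* for a chain of length $t$ with root $D$ is an element $w\in\mathbb G$ together with a NIZK for the statement $(t,D,w)$. The witness consists of:

1. an opening of $\mathsf{com}$, which gives $(s_m,i_m)$;
2. a Merkle opening of $D$ at height $i_m$, which gives a nonce $p$;
3. a bit $b$ such that $w=g^b\gamma^{s_m+p}$;
4. if $b=1$, a quorum certificate either for $(t,D)$ or for some $(t',D')$ with $t'>t$.

In each epoch, every honest validator broadcasts the new block and a seal with $b=1$.

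The element $w$ is a Pedersen commitment [17] to $b$. The second option in item 4 lets a validator forge seals once they are out of date, an idea taken from TimeForge [18].

**Fork choice.** At the end of epoch $t$, a full node collects chains of length $t$ with valid seals. Let two candidates have seal elements $w,w'$ and nonces $(p_i),(p'_i)$. The first *beats* the second if
$$w/w'=g\,\gamma^{\,p_i-p'_i}\qquad\text{for some } i\in[t]. \tag{2}$$
The node adopts a candidate that beats every candidate carrying a different chain.

### 5.2 Analysis

**Theorem 1.** *Assume that discrete logarithms are hard in $\mathbb G$ and that NIZKs exist. In the model of Section 4.1, with at most one corrupt validator, the following hold.*

*(a) $\Sigma$ is consistent and live. A full node that receives an honest validator's sealed chain adopts that chain, whatever else it receives. Both claims hold except with negligible probability.*

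*(b) Let $T$ be a power of two. Every sound light-client protocol for $\Sigma$ whose session ends before epoch $2T$ has cost $\Omega(T)$, for any number of rounds.*

The proof is in Appendix A.1.

**Interpretation of Theorem 1.** A generic client must work on $\Sigma$, so it cannot be superlight. The bound even covers clients designed for $\Sigma$ alone. Since $\Sigma$ accepts arbitrary transactions, it can host smart contracts. Lu, Tang and Wang suggested that a generic cryptographic client would probably require general verifiable computation. Theorem 1 shows that this tool does not suffice, however efficient it becomes.

## 6 The cost of reading a proof-of-stake chain

### 6.1 A lower bound for every protocol

We ask only that the ledger work when nobody misbehaves.

> **(L)** Suppose no party is corrupted and (1) holds. Suppose that in each epoch all awake parties are given the same block contents, consisting of ordinary transactions and at most $\rho$ reassignments to awake parties. Then the relays' ledger has these contents, except with negligible probability.

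We require (L), and soundness of the client, for every polynomial-size set of parties and every initial assignment of seats. The ledger protocol is otherwise any polynomial-time protocol. It may use a trusted setup, random oracles and erasures, and it may be designed together with the client.

**Theorem 2.** *In the model of Section 4, let $n\ge h+h'$. For every ledger protocol satisfying (L), every sound $r$-round light-client protocol has cost*
$$\Omega\big(K^{1/r}/r^2\big),\qquad K=\min\{T,\,1+\rho T/h\}.$$
*This holds even if all corruptions take place before the execution starts.*

The proof is in Appendix A.2.

**Interpretation of Theorem 2.** If also $\rho\ge h$, then $K=T$. A non-interactive client then needs $\Omega(T)$ bits, and no constant-round client is superlight. Since $r\le c$, a client of cost $c\ge2$ needs $\Omega(\log T/\log c)$ rounds. In this model, a chain with constant-size summaries must therefore restrict participation or turnover.

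### 6.2 Adding roll calls

For the upper bound we extend what the ledger records. Set
$$\eta=\tfrac12(1-1/\varphi),\qquad R=\lceil2/\eta\rceil,\qquad\theta=1+1/R.$$
These constants satisfy
$$1/\varphi+\eta=1-\eta\le\theta^{-2}, \tag{3}$$
because $(1+\eta/2)^2(1-\eta)\le1$.

Epoch $e$ now has $R+1$ *entries*, decided one after another. Entry $(e,0)$ is the block. Entries $(e,1),\dots,(e,R)$ are *roll calls*.

Each seat has a current verification key, initially generated by its holder and listed in the genesis block. A *vote* for seat $\alpha$ is a signature under that key on $(\alpha,pk,D)$. Here $D$ is the hash of the genesis block and all earlier entries. Including the vote makes $pk$ the seat's current key. An entry contains at most one vote per seat.

- A sale is a vote in the block that names a fresh key of the buyer.
- In each roll call, every awake honest holder votes for each of its seats, naming a fresh key of its own.
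- A reassignment is listed in the block and names a fresh key of the recipient. That key becomes current after entry $(e,R)$.
- At the end of each epoch in which it is awake, an honest party erases all its secret seat keys that are not current.

If a sale or reassignment names a key that no honest party supplied for that purpose, the seat counts as held by the adversary.

A chain is *valid* if its votes verify, each block has at most $\rho$ reassignments, and each roll call has at least $h$ votes.

We use the underlying consensus protocol as a black box with the following guarantee.

> **(C)** Under (1), except with negligible probability, all awake honest parties and honest relays agree on the entries decided so far. Each entry obeys the rules on signatures and reassignments, and contains every vote cast for it by an honest party. The consensus protocol makes no other use of the secret seat keys.

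By (1) and (C), the true chain is valid.

### 6.3 The light-client protocol

Group the epochs into consecutive *eras* of length
$$L=\min\{T,\ 1+\lfloor\eta h/\rho\rfloor\},$$
with $L=T$ if $\rho=0$. The last era may be shorter. There are $N=\lceil T/L\rceil=O(K)$ eras, and $\rho(L-1)\le\eta h$.

For a valid chain $\mathsf C$, let $a_t(\mathsf C)$ be the average number of votes in the $R$ roll calls of epoch $t$. Define
$$M_t(\mathsf C)=\max\{a_s(\mathsf C): s\ge t,\ s\text{ in the era of }t\},\qquad \ell_t(\mathsf C)=\Big\lfloor\log_\theta\frac{M_t(\mathsf C)}{h}\Big\rfloor .$$

The *profile* of an era is its sequence of levels $\ell_t$. This sequence is non-increasing and takes values in $\{0,\dots,\lfloor\log_\theta(n/h)\rfloor\}$. It is determined by how often each value occurs, so it takes $O(\log n\log T)$ bits.

Let $B=\lceil N^{1/r}\rceil$, and let $I$ start as the interval of all eras.

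1. *Search (rounds $1$ to $r-1$).* The client splits $I$ into at most $B$ consecutive parts, each of at most $\lceil|I|/B\rceil$ eras. Each relay returns the hash of its chain up to the end of each part. The client replaces $I$ by the first part where the hashes differ, or by the last part if there is none.

2. *Response (round $r$).* Each relay returns its answer to the query and the profiles of the eras in $I$ and of the next era, if any. It adds a SNARK that it knows a valid chain of $T$ epochs, starting from the genesis block, for which this answer and all its replies are correct.

3. *Decision.* The client disregards a relay whose replies are missing or malformed, or whose proof fails. If the remaining answers agree, it outputs that answer. Otherwise it finds the first reported epoch at which the two levels differ by at least $2$, and follows the relay with the higher level.

### 6.4 Security analysis

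**Theorem 3.** *Assume (C), secure erasure, signatures, collision-resistant hashing and a SNARK as in Section 3. Let $n,T\ge2$ and $r\ge1$. Against every adaptive adversary satisfying (1), with one honest relay, the client evaluates any polynomial-time predicate of the first $T$ blocks with negligible error. Its cost is two SNARK proofs plus*
$$O\Big(K^{1/r}\big((r-1)\lambda+\log n\log T\big)\Big)\ \text{bits}.$$
*If $n<h+h'$, an answer and a SNARK from each relay suffice, for every $\rho$.*

The proof is in Appendix A.3.

**Interpretation of Theorem 3.** Given a consensus protocol satisfying (C) and (L), Theorems 2 and 3 determine the best achievable cost up to factors polynomial in $\lambda$ and $r$.

| Regime | Cost with $r$ rounds |
|---|---|
| The adversary cannot hold $h$ seats ($n<h+h'$) | $1$ |
| Stake moves only with consent ($\rho=0$) | $1$ |
| $n\ge h+h'$ and $0<\rho<h$ | $(1+\rho T/h)^{1/r}$ |
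| $n\ge h+h'$ and $\rho\ge h$ | $T^{1/r}$ |

The number of sales does not appear. What makes a PoS chain expensive to read is the ability to take seats from holders who are absent.

## 7 Discussions on the model

**The counterexample is artificial.** Theorem 1 rules out a client for all blockchains. It makes no claim about a particular deployed chain.

**The client must answer.** A client allowed to give up when its relays disagree is trivially safe with one honest relay. The other relay can then block every query.

**The relays are ordinary full nodes.** The lower bounds do not cover relays that hold validator secrets, or designated relays that have signed the chain since genesis. They also do not cover deposits [1] or assumptions on the adversary's speed.

**The construction changes the chain.** Theorem 3 needs a constant number of roll calls per epoch and a proof about the whole history. We assume the underlying consensus protocol rather than construct it, and we have not evaluated concrete costs.

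## 8 Conclusion and Future Outlook

In the model studied here, cryptography and one honest relay do not yield a generic superlight client. For PoS with fluctuating participation, the cost is governed by the turnover $K$ and the number of rounds.

Two questions remain. One is whether verifiable timestamps can restore a generic client. The other is whether Theorem 3 can be achieved when only a small sample of the stakeholders votes in each epoch.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

Hardness of discrete logarithms supplies the signatures, commitments and hashing used in $\Sigma$.

**Part (a).** Byzantine broadcast gives the honest validators the same block in every epoch. One of any two consecutive leaders is honest and includes all pending transactions. This proves consistency and liveness.

Consider the end of epoch $t$, and let $m=\lfloor\log_2t\rfloor$. The true chain $\mathsf C$ has an honest seal with $w=g\gamma^{s_m+p_{i_m}}$. Let $\mathsf C'\ne\mathsf C$ be another candidate, with nonces $p'_i$, root $D'$ and seal element $w'$. Extract a witness from its proof. Except with negligible probability, the following hold.

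- By binding of $\mathsf{com}$, the witness contains the true $(s_m,i_m)$.
- By collision resistance, its nonce is $p'_{i_m}$, and $D'\neq D_t$.
- Its bit is $0$. Every quorum certificate contains an honest signature, and no honest validator has signed $(t,D')$ or anything for a later epoch.

Hence $w'=\gamma^{s_m+p'_{i_m}}$, and (2) holds at $i=i_m$. The honest candidate beats $\mathsf C'$.

Suppose $\mathsf C'$ also beat the honest candidate. We would then have known exponents $u,u'$ with $w/w'=g\gamma^u$ and $w'/w=g\gamma^{u'}$. Multiplying gives
$$\log_\gamma g=-(u+u')/2\pmod q.$$
The whole experiment can be run without knowing $\log_\gamma g$, so this has negligible probability. Thus the honest candidate qualifies for adoption, and no candidate with a different chain does.

**Part (b).** Let $T=2^m$, and fix a sound protocol of cost $c$.

*Step 1: the attack.* We define two worlds with the same genesis block. Relay $\mathcal R_j$ serves world $j$. World 1 has $\mathsf{tx}$ in its first block. There are no other transactions in the first $T$ blocks of either world.

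The adversary picks $\sigma\in\{1,2\}$ uniformly and makes world $\sigma$ the real execution. It corrupts the other relay and one validator. That validator follows the protocol.

After epoch $T$, the adversary fabricates the other world's public history, with independent uniform nonces and the same pattern of messages. It seals the epochs $t<T$ with $b=1$, using the real quorum certificate of epoch $T$. It seals epoch $T$ and all later epochs with $b=0$.

It runs the honest relay algorithm on this history. During the session it extends the history as honest leaders would, including the transactions of the client and of its own relay.

Say the client *guesses* $1$ if it answers yes, and $2$ otherwise. By soundness, it guesses $\sigma$ with probability at least $3/4$.

*Step 2: removing the witnesses.* Every NIZK in this experiment is made from a valid witness. Replace the reference string and all proofs by simulated ones. The opening of $\mathsf{com}$ is now unused, so replace $\mathsf{com}$ by a commitment to zeros. The experiment runs in polynomial time, so the client still guesses $\sigma$ with probability at least $0.7$.

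Let $p^{(j)}_1,\dots,p^{(j)}_T$ be the first $T$ nonces of world $j$. All its seals for epochs $T\le t<2T$ use the element
$$w^{(j)}=g^{[j=\sigma]}\,\gamma^{\,s_m+p^{(j)}_{i_m}},$$
where $[j=\sigma]$ is $1$ if $j=\sigma$ and $0$ otherwise.

World $j$ and its relay can now be simulated from $(p^{(j)},w^{(j)})$, the client's messages, fresh coins, and some common data. The common data are the genesis block, the simulation trapdoor, the pairs $(s_{m'},i_{m'})$ for $m'<m$, and the light-client setup and oracle. They are independent of $\sigma$, $s_m$, $i_m$ and the nonces.

*Step 3: a change of variables.* Put $v^{(j)}_i=w^{(j)}\gamma^{-p^{(j)}_i}$. For fixed $\sigma$ and $i_m$, the map
$$\big(s_m,\ p^{(1)},\ p^{(2)}\big)\ \longmapsto\ \Big(\gamma^{s_m},\ w^{(1)},\ w^{(2)},\ (v^{(j)}_i)_{j\in\{1,2\},\,i\ne i_m}\Big)$$
is a bijection from $\mathbb Z_q^{2T+1}$ to $\mathbb G^{2T+1}$. The elements on the right are therefore uniform and independent. At the uniformly random position $i_m$,
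$$v^{(j)}_{i_m}=g^{[j=\sigma]}\gamma^{s_m}.$$

*Step 4: the reduction.* Let players 1 and 2 hold $A_1,A_2\subseteq[T]$ with $|A_1\cap A_2|\le1$. With public coins they sample the common data, the client's coins, $\sigma$, a permutation $\pi$ of $[T]$, and uniform $z_1,\dots,z_T\in\mathbb G$.

Player $j$ sets $v^{(j)}_i=g^{[j=\sigma]}z_i$ for $i\in\pi(A_j)$. It chooses its other $v^{(j)}_i$, and $w^{(j)}$, uniformly and privately. It then computes
$$p^{(j)}_i=\log_\gamma\big(w^{(j)}/v^{(j)}_i\big),$$
which is allowed because the players are unbounded. They run the session using Lemma 1.

If the sets intersect, the distribution is exactly that of Step 3. The client then guesses $\sigma$ with probability at least $0.7$.

If the sets are disjoint, each $z_i$ is used at most once. All the elements $v^{(j)}_i$ and $w^{(j)}$ are then uniform and independent, even given $\sigma$. The client guesses $\sigma$ with probability exactly $1/2$.

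A constant number of independent repetitions decides disjointness with error at most $1/3$, using $O(c)$ bits. Fact 1 gives $c=\Omega(T)$. ∎

### A.2 Proof of Theorem 2

If $\rho=0$, then $K=1$ and there is nothing to prove. Otherwise put
$$d=\lceil(h+h')/\rho\rceil,\qquad k=\lfloor T/d\rfloor.$$
Since $d\le(\varphi+3)\max\{1,h/\rho\}$, we have $K=O(k+1)$. The bound is trivial if $k<2$, so assume $k\ge2$.

**Parties.** Let $\mu=\lceil\log_2(100k)\rceil$. For each $j\in[k]$, choose a random linear map $f_j:\mathbb F_2^j\to\mathbb F_2^\mu$. Create two parties for every pair $(j,a)\in[k]\times\mathbb F_2^\mu$. For a string $u$ of length $j$, write $P_u,Q_u$ for the parties of the pair $(j,f_j(u))$.

Two further parties $P_\varnothing,Q_\varnothing$ initially hold $h$ and $h'$ seats. Any remaining seats belong to a party that never wakes. There are $O(k^2)$ parties, and the genesis block does not depend on the maps $f_j$.

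**The execution $E(x)$.** For $x\in\{0,1\}^k$, we define an execution without corruptions. It has $k$ stages of $d$ epochs each. In stage $j$, let $u=x_1\cdots x_{j-1}$ and $u'=ux_j$.

- The *incumbent* is $Q_u$ if $x_j=1$, and $P_u$ if $x_j=0$.
- Exactly the incumbent, $P_{u'}$ and $Q_{u'}$ are awake.
- The $h+h'$ seats of $P_u$ and $Q_u$ are reassigned, $\rho$ per epoch until none is left, with the incumbent's seats last. The first $h'$ go to $Q_{u'}$, and the other $h$ go to $P_{u'}$.

After stage $k$, exactly $P_x$ and $Q_x$ are awake and no seats move.

The seats with which an incumbent starts a stage stay with awake parties throughout that stage. So (1) holds, and by (L) the ledger has the prescribed contents.

We use two versions of $E(x)$. The *marked* version has $\mathsf{tx}$ in block $kd$. The unmarked version does not have it in any of the first $T$ blocks.

**Lemma 2.** *Let $x>y$ first differ at position $i$. Suppose $f_j(x_1\cdots x_j)\ne f_j(y_1\cdots y_j)$ for all $j\ge i$. Then an adversary with static corruptions, satisfying (1), can make the public history that of $E(x)$ while privately running $E(y)$. The two executions use the same setup, oracle and random tapes, and either may be marked.*

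*Proof.* We have $x_i=1$ and $y_i=0$. Let $u$ be the common prefix of length $i-1$. The adversary corrupts $P_u$, together with $P_{y_1\cdots y_j}$ and $Q_{y_1\cdots y_j}$ for all $j\ge i$. It uses the schedule and inputs of $E(x)$, and in public its parties behave exactly as in $E(x)$. The public history is therefore that of $E(x)$.

The two executions coincide before stage $i$. From stage $i$ on, every party awake in $E(y)$ is corrupt. The adversary has these parties' states, their random tapes, and all earlier messages addressed to them. It can therefore continue $E(y)$ privately.

It remains to check (1). By the assumption on the maps $f_j$, the only corrupt party that ever holds a real seat is $P_u$. It holds at most $h$ seats, and only in stage $i$ and, if $i>1$, in stage $i-1$.

- In stage $i-1$, it holds seats only once the honest, awake party $Q_u$ holds $h'$ seats.
- In stage $i$, the $h'$ seats of the incumbent $Q_u$ stay with honest, awake parties.

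Thus $|H_e|\ge h'\ge\max\{h,\varphi|F_e|\}$ whenever $F_e\ne\emptyset$. In all other epochs $|H_e|\ge h$, as in $E(x)$. ∎

**The reduction.** Alice and Bob hold distinct $x,y\in\{0,1\}^k$. With public coins they sample the maps $f_j$, both setups, the oracle and all random tapes. Alice runs the marked $E(x)$ with relay $\mathcal R_1$. Bob runs the unmarked $E(y)$ with relay $\mathcal R_2$. The client's transactions go to both executions, and each relay's transactions go to its own. They run the session using Lemma 1.

The hypothesis on the maps $f_j$ fails with probability at most $k2^{-\mu}\le1/100$. Consider the adversary that samples these maps and mounts the attack of Lemma 2, with the larger string as the real execution. It corrupts the other relay and runs the honest relay algorithm on the private execution. If the hypothesis fails, it corrupts no stakeholder. This adversary respects (1).

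When the hypothesis holds, the client's view in this attack is the view that Alice and Bob generate. The correct answer is yes exactly when $x>y$. The client therefore computes this comparison with probability at least
$$3/4-1/100-\mathrm{negl}(\lambda)>2/3.$$
For large $\lambda$ this holds for all pairs at once, because a non-uniform adversary can be given the worst pair.

To compare arbitrary $(k-1)$-bit integers, Alice appends $0$ and Bob appends $1$. The resulting strings are distinct, and Alice's is larger exactly when her original integer was larger. Fact 2 gives cost $\Omega((k-1)^{1/r}/r^2)=\Omega(K^{1/r}/r^2)$. ∎

### A.3 Proof of Theorem 3

Let $\mathsf C$ be the true chain of $T$ epochs. Let $\mathsf C'$ be the valid chain extracted from an accepted proof of the other relay. Call a key *safe* if an honest party generated it and its secret key is never revealed by a corruption.

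We exclude the following events:

- a failure of (1), of (C), or of extraction;
- a hash collision;
- a vote in $\mathsf C$ or $\mathsf C'$ under a safe key, on a message that its owner did not sign.

Each has negligible probability. For the last, a forger guesses the key, runs the execution using a signing oracle for it, and applies the extractor. The extractor sees only proofs and oracle queries, so it does not need the secret key.

Suppose the chains differ, and call their first differing entry the *fork entry*. We use two observations.

**(O1)** *After the fork entry, $\mathsf C'$ has no vote under a safe key. Such a vote in the fork entry itself also appears in the fork entry of $\mathsf C$.*

Indeed, honest parties sign only hashes of prefixes of the true chain, and by (C) all their votes are included.

**(O2)** *Suppose a party is not faulty in epoch $e$. Every key that is current in $\mathsf C$ for one of its seats, at some time before entry $(e,R)$, is safe.*

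Such a key was generated by that party. Either the party is never corrupted, or it first completes an epoch $e'\ge e$ awake. By the end of $e'$, the key has been replaced and erased.

**Lemma 3.** *Suppose some block of $\mathsf C'$ differs from that of $\mathsf C$. Then there is $e\le T$ such that the fork entry lies in epoch $e-1$ or $e$, and*

*(i) $a_t(\mathsf C')\le\theta\,a_t(\mathsf C)$ for all $t<e$;*

*(ii) $a_s(\mathsf C')\le|F_e|+\rho(s-e)$ for all $e\le s\le T$.*

*Proof.* By (C), every roll call of epoch $t$ in $\mathsf C$ has at least $|H_t|$ votes. There are two cases.

*Case 1: the fork entry is a block $(e,0)$.* Earlier epochs coincide, so (i) holds.

Take a seat $\alpha\notin F_e$. Its key before the fork entry is common to both chains and safe by (O2). If $\mathsf C'$ has a vote for $\alpha$ in this entry, then by (O1) the same sale occurs in $\mathsf C$. The buyer is not faulty in $e$, so the new key is also safe. Either way, $\alpha$ has a safe key in $\mathsf C'$ after the fork entry.

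*Case 2: the fork entry is a roll call $(e-1,j)$.* Some later block differs, so $e\le T$. Epochs before $e-1$ coincide, so for (i) we need only consider $t=e-1$.

Take $\alpha\notin F_{e-1}$. Its key before the fork entry is safe. By (O1), it votes in that entry of $\mathsf C'$ only if its honest holder did, so that $\alpha\in H_{e-1}$. If $j<R$, its key after the entry is again safe by (O2), so it casts no later vote in this epoch of $\mathsf C'$.

Hence roll call $j$ of $\mathsf C'$ has at most $|H_{e-1}|+|F_{e-1}|$ votes. Each later roll call in the epoch has at most $|F_{e-1}|\le|H_{e-1}|$ votes. The earlier roll calls are common to both chains. Therefore
$$a_{e-1}(\mathsf C')\le a_{e-1}(\mathsf C)+|F_{e-1}|/R\le\theta\,a_{e-1}(\mathsf C),$$
which proves (i).

Now take $\alpha\notin F_e$. If the common block $e-1$ reassigns it, then it starts epoch $e$ with the same key in both chains, and this key is safe by (O2).

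Otherwise a single party, not faulty in $e$, holds $\alpha$ from just after block $e-1$ to the start of epoch $e$. By (O2), its key before the fork entry is safe, and so is any key it names in that entry. By (O1), $\alpha$ starts epoch $e$ of $\mathsf C'$ with one of these two keys.

*Proof of (ii).* In both cases, (O1) shows that a seat outside $F_e$ cannot vote in a roll call of $\mathsf C'$ from epoch $e$ on, until $\mathsf C'$ reassigns it in block $e$ or later. By epoch $s$, at most $\rho(s-e)$ such reassignments have taken effect. ∎

The adversary can copy the honest votes in the fork entry and add its own. Averaging over $R$ roll calls limits this gain to the factor $\theta$ in (i).

**Lemma 4.** *With $e$ as in Lemma 3,*
$$\ell_t(\mathsf C')\le\ell_t(\mathsf C)+1\ \text{ for all } t<e,\qquad\text{and}\qquad\ell_e(\mathsf C')\le\ell_e(\mathsf C)-2 .$$

*Proof.* Let $s\ge e$ lie in the era of $e$. By Lemma 3(ii), (1), the bound $\rho(L-1)\le\eta h$, and (3),
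$$a_s(\mathsf C')\le|H_e|/\varphi+\eta h\le(1-\eta)|H_e|\le\theta^{-2}a_e(\mathsf C). \tag{4}$$
Thus $M_e(\mathsf C')\le\theta^{-2}M_e(\mathsf C)$, which gives the second claim.

Let $t<e$, and let $s\ge t$ lie in the era of $t$. If $s<e$, Lemma 3(i) gives $a_s(\mathsf C')\le\theta M_t(\mathsf C)$. If $s\ge e$, then $e$ lies in the same era, and (4) gives $a_s(\mathsf C')\le a_e(\mathsf C)\le M_t(\mathsf C)$. Hence $M_t(\mathsf C')\le\theta M_t(\mathsf C)$, which gives the first claim. ∎

**Correctness.** The honest relay's proof verifies and its answer is correct. So it suffices to consider the case where the other proof also verifies and the answers differ. Some block of $\mathsf C'$ then differs from that of $\mathsf C$, and Lemma 3 applies.

In each search round, the hashes agree at the ends of parts before the fork entry and differ at the end of the part containing it. Hence $I$ always contains the era of the fork entry. Epoch $e$ lies in that era or the next, so it is among the reported epochs.

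By Lemma 4, the levels differ by at least $2$ at epoch $e$. At the first reported epoch where they differ by at least $2$, the higher level belongs to $\mathsf C$. The client therefore follows the honest relay.

**Cost.** After $j$ search rounds, $|I|\le B^{r-j}$. Each relay therefore sends at most $(r-1)B$ hashes, $B+1$ profiles, one answer and one proof. Since $B\le2N^{1/r}=O(K^{1/r})$, the stated bound follows.

**The case $n<h+h'$.** The sets $H_e$ and $F_e$ are disjoint, so (1) forces $|F_e|<h$. If a valid chain had a block different from that of $\mathsf C$, Lemma 3(ii) would give $a_e(\mathsf C')<h$. This contradicts validity. Every accepted proof therefore certifies the correct answer, and no hashes or profiles are needed. ∎

## B Other Pertinent Work

**Impossibility results.** Lewis-Pye and Roughgarden [19] study when a blockchain can produce certificates of confirmation, and show that unknown participation is an obstacle. Our client does not need a stand-alone certificate, because it has an honest relay.

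Baig and Pietrzak [20] use mutually simulatable resource profiles to rule out secure chain selection for proofs of space. Nieto, Neu and Ren [8] use indistinguishable executions to find the honest-majority condition needed for consensus. Those arguments show that a choice between histories can be impossible. Ours bound the communication needed to make the choice.

Christ and Bonneau [21] prove a lower bound for stateless blockchains. It concerns state size and witness updates rather than fork choice.

**Ideas used here.** Stake-bleeding attacks [22] exploit the growth of the adversary's stake on a private chain, as our attack in Theorem 2 does. That work also discusses binding transactions to the chain as a defence. Erasing old keys comes from forward-secure signatures [23].

Comparing participation just after a fork is due to Ouroboros Genesis [7], and votes in each epoch are used for bootstrapping in [8]. Coda's minimum window density [9] is the closest predecessor of our profiles. The search for the first disagreement comes from refereed delegation [24] and is used for light clients in [5,25].

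**Economic clients.** Moshrefi et al. [26] build light clients from slashable stake, watchers and insurance. Like the protocol of [1], these rely on economic assumptions, to which our lower bounds do not apply.
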